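# On the necessity of quasi relative interior points in the level set test for global maxima

Claude

*Autonomous unpublished manuscript*

**Abstract** Zălinescu showed that a first order condition, imposed along one level set, certifies a global maximum of a nonconvex function on a convex set with nonempty quasi relative interior. We prove converses. On every nonempty convex set with empty quasi relative interior, in any separated locally convex space, the condition wrongly certifies a point for some Gâteaux differentiable, possibly discontinuous, function. In a separable normed space this function can be taken Lipschitz, and also Fréchet differentiable if the dual is separable. It can never be taken continuously differentiable. In reflexive Banach spaces, separable or not, we characterize the convex sets on which the test is valid for all Fréchet differentiable functions.

**Keywords** Global maximization · Level set · Normal cone · Quasi relative interior · Differentiable extension

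## 1 Introduction

Let $C$ be a nonempty convex subset of a real separated locally convex space $X$, let $f:X\to\mathbb R$, and consider the problem

$$(P)\qquad \text{maximize } f(x)\ \text{ subject to } x\in C.$$

For convex $f$, Strekalovski [13] characterized the optimality of $\bar x\in C$ by a normal cone condition at all points on the level of $\bar x$. Hiriart-Urruty and Ledyaev [8] found that a nondegeneracy condition can replace the convexity of $f$. When $f$ is Gâteaux differentiable, their test is

$$\nabla f(x)\in N(C,x)\quad\text{and}\quad-\nabla f(x)\notin N(C,x)\qquad\forall x\in C\text{ with }f(x)=f(\bar x).\tag{1}$$

They proved sufficiency for regular locally Lipschitz functions on closed convex subsets of a Hilbert space. Dutta [6] treated locally Lipschitz functions on $\mathbb R^n$ having a bounded upper semicontinuous convexificator.

Zălinescu [16, Prop. 18] allowed any $X$ and any $f$ continuous on $C$. In place of the gradient he used a $w^*$-compact convex set whose support function majorizes the lower Dini derivative. In exchange he assumed that the quasi relative interior $\operatorname{qri}C$ is nonempty. This holds for closed convex subsets of separable Banach spaces, and he pointed out that the assumption leaves the nonseparable case uncovered. It also excludes natural nonclosed sets, such as the finitely supported nonnegative sequences in $\ell^2$, or the positive operators of finite rank in the Hilbert–Schmidt class.

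We ask how far this assumption can be weakened. Call $f$ *deceptive for $C$* if it is Gâteaux differentiable on all of $X$ and (1) holds for some $\bar x\in C$ which does not solve $(P)$. We prove the following.

- For arbitrary $X$, a deceptive function exists if and only if $\operatorname{qri}C=\emptyset$ (Theorem 3). Continuity of this function on $X$ is not asserted.
- If $X$ is a separable normed space and $\operatorname{qri}C=\emptyset$, there is a Lipschitz deceptive function, which can be chosen Fréchet differentiable when $X^*$ is separable (Theorem 8). So in separable normed spaces, [16, Prop. 18] does not extend to a single further convex set.
- If $X$ is a reflexive Banach space, the test is valid for all Fréchet differentiable functions if and only if every continuous map $p:\operatorname{cl}C\to\operatorname{cl}C$ has a point $x\in C$ at which $x-p(x)$ is tangent to $C$ (Theorem 10).

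Propositions 4, 9 and 11 mark the limits of these results. The familiar counterexamples of convex analysis in incomplete spaces [3, 14] rest on a shortage of supporting functionals. Here the difficulty is the opposite one, since every point of $C$ is properly supported.

## 2 The Gâteaux differentiable case

Gâteaux derivatives are always required to belong to the topological dual $X^*$. We write $[f=t]$, $[f>t]$ and so on for level sets. For $x\in C$ put

$$N(C,x):=\{x^*\in X^*\mid\langle y-x,x^*\rangle\le0\ \ \forall y\in C\},\qquad T(C,x):=\operatorname{cl}\big(\mathbb R_+(C-x)\big).$$

These cones are polar to each other. The set $N^+(C,x):=N(C,x)\setminus(-N(C,x))$ consists of the functionals which are nonconstant on $C$ and attain their maximum over $C$ at $x$. Thus (1) asks that $\nabla f(x)\in N^+(C,x)$.

By definition [2], $x\in\operatorname{qri}C$ when $T(C,x)$ is a linear space. Equivalently,

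$$x\in\operatorname{qri}C\iff N^+(C,x)=\emptyset.\tag{2}$$

The first lemma is a rearrangement of the argument for [16, Prop. 18].

**Lemma 1** *Let $f$ be deceptive for $C$, with corresponding point $\bar x$, and put $L:=C\cap[f=f(\bar x)]$. There are $x_0,x_1\in C$ with $f(x_0)<f(\bar x)<f(x_1)$. For every $x\in C$ and all small $\alpha>0$ there is $w\in[x_0,x_1]$ such that $z:=(1-\alpha)w+\alpha x\in L$. Moreover, $\langle x-z,\nabla f(z)\rangle=0$ and $\nabla f(z)\in N^+(C,x)$.*

*Proof* The point $x_1$ exists because $\bar x$ is not a solution. The point $x_0$ exists because $\langle u-\bar x,\nabla f(\bar x)\rangle<0$ for some $u\in C$. As $f$ is continuous on lines, for small $\alpha$ the two strict inequalities persist when $x_i$ is replaced by $(1-\alpha)x_i+\alpha x$. The intermediate value theorem then gives $z$. The functional $\nabla f(z)$ attains its maximum over $C$ at $z$, hence also at $w$ and at $x$. It is nonconstant on $C$ by (1). □

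Let $(e_i)_{i\in I}$ be a Hamel basis of $X$, and denote by $x(i)$ the coordinates of $x$. The letters $\rho,\sigma,\tau$ stand for finite subsets of $I$. We give $E_\sigma:=\operatorname{span}\{e_i\mid i\in\sigma\}$ the maximum norm $|\cdot|$ of the coordinates.

A function written in these coordinates usually has derivatives outside $X^*$. The next lemma repairs this. It uses Whitney's theorem [15] in the following local form. Let $Z$ be relatively closed in an open set $\Omega\subset\mathbb R^n$, and let $f:Z\to\mathbb R$ and $A:Z\to(\mathbb R^n)^*$ be continuous. Suppose that $f(y)-f(x)-A(x)(y-x)=o(|y-x|)$ whenever $x,y\in Z$ tend to a common point of $Z$. Then some $F\in C^1(\Omega)$ satisfies $F=f$ and $F'=A$ on $Z$.

**Lemma 2** *Let $W\subset X$ be such that each $W_\sigma:=W\cap E_\sigma$ is open in $E_\sigma$. Let $g:W\to\mathbb R$ and $\varepsilon:W\to(0,\infty)$ be continuous on each $W_\sigma$. Then there are $f:W\to\mathbb R$ and $D:W\to X^*$ such that $|f-g|<\varepsilon$ and, for every $\sigma$, the restriction of $f$ to $W_\sigma$ is $C^1$ with derivative $D(x)|_{E_\sigma}$ at $x$.*

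*Proof* We define $f$ and $D$ on $W_\tau$ by induction on the cardinality of $\tau$. We also require that $D$ map $W_\tau$ continuously into a finite dimensional subspace of $X^*$. If $0\in W$, set $f(0):=g(0)$ and $D(0):=0$.

Let $\tau\ne\emptyset$. The maps are already defined and continuous on the relatively closed subset $Z:=\bigcup_{i\in\tau}W_{\tau\setminus\{i\}}$ of $W_\tau$. Take a finite dimensional subspace $Y\subset X^*$ containing $D(Z)$ such that the restriction map $R:Y\to E_\tau^*$ is onto. Let $S$ be a linear right inverse of $R$.

We check Whitney's condition for $(f,RD)$. Let $x,y\in Z$ be close to a given point of $Z$, with $x(i)=0$ and $y(j)=0$, where $i,j\in\tau$. Put $x':=x-x(j)e_j$. Then $|x-x'|\le|x-y|$, and

$$[x,x']\subset W_{\tau\setminus\{i\}},\qquad[x',y]\subset W_{\tau\setminus\{j\}}.$$

These segments have total length at most $3|x-y|$. Integrating the derivative along them and using the continuity of $D$ gives the condition. Let $F\in C^1(W_\tau)$ be the resulting extension.

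Choose $G\in C^1(W_\tau)$ with $|G-g|<\varepsilon$. Choose a smooth $\beta:W_\tau\to[0,1]$ which equals $1$ near $Z$ and vanishes outside the open set $[\,|F-g|<\varepsilon\,]\supset Z$. Extend $D|_Z$ to a continuous map $\tilde D:W_\tau\to Y$, and set

$$f:=\beta F+(1-\beta)G,\qquad D:=\tilde D+S(f'-R\tilde D)\quad\text{on }W_\tau.$$

These maps have the required properties and keep their values on $Z$. New values are assigned only at points with support exactly $\tau$, so different sets $\tau$ do not interfere. □

**Theorem 3** *Let $C$ be a nonempty convex subset of a separated locally convex space $X$. There is a deceptive function for $C$ if and only if $\operatorname{qri}C=\emptyset$. In that case one can be chosen whose restriction to every finite dimensional subspace is Fréchet differentiable.*

*Proof* If a deceptive function exists, Lemma 1 and (2) give $\operatorname{qri}C=\emptyset$.

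Conversely, let $\operatorname{qri}C=\emptyset$. Then $C$ is not a singleton, and we may assume $0\in C$. Choose the Hamel basis so that a subfamily $(e_i)_{i\in J}$ lies in $C$ and spans $\operatorname{span}C$.

For $\sigma\subset J$, let $b_\sigma$ be the barycenter of $\{0\}\cup\{e_i\mid i\in\sigma\}$, and pick $\ell_\sigma\in N^+(C,b_\sigma)$. This functional attains its maximum over $C$ at $0$ and at each $e_i$, $i\in\sigma$. For $\sigma\not\subset J$ put $\ell_\sigma:=0$. Then every $\ell_\sigma$ vanishes on $E_\sigma$ and is nonpositive on $C$, and

$$\ell_{\operatorname{supp}x}\in N^+(C,x)\qquad\forall x\in C.\tag{3}$$

Fix $i_0\in J$ and define

$$r(x):=3x(i_0)-1-\sum_{i\in I}|x(i)|^{1/2}.$$

Thus $r(0)=-1$ and $r(e_{i_0})=1$. Let $\chi:\mathbb R_+\to[0,1]$ be continuous, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. When $r(x)<0$, put

$$\omega_\rho(x):=\prod_{i\in\rho}\chi\Big(\frac{|x(i)|}{|r(x)|}\Big)\prod_{i\notin\rho}\Big(1-\chi\Big(\frac{|x(i)|}{|r(x)|}\Big)\Big),\qquad f_0(x):=\sum_\rho\omega_\rho(x)\,\ell_\rho(x).$$

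The weights $\omega_\rho(x)$ are nonnegative, vanish unless $\rho\subset\operatorname{supp}x$, and have sum $1$. When $r(x)\ge0$, put $f_0(x):=0$.

Let $r(z)=0$, $\sigma:=\operatorname{supp}z$ and $\tau\supset\sigma$. We claim that for $y\in E_\tau$ and $t:=|y-z|\to0$,

$$r(y)=O(t^{1/2}),\qquad f_0(y)=\ell_\sigma(y-z)+O(t^{3/2}).\tag{4}$$

Put $s:=\sum_{i\notin\sigma}|y(i)|^{1/2}$. Then $s=O(t^{1/2})$ and $r(y)=-s+O(t)$, which gives the first estimate. Also $|y(i)|\le s^2$ for $i\notin\sigma$.

For small $t$ we have $|y(i)|\ge2|r(y)|$ for all $i\in\sigma$. So only the sets $\rho$ with $\sigma\subset\rho\subset\tau$ can contribute to $f_0(y)$. For these sets $\ell_\rho$ vanishes on $E_\sigma$, whence $\ell_\rho(y)=O(s^2)$. If $s\le t^{3/4}$, both $f_0(y)$ and $\ell_\sigma(y)$ are therefore $O(t^{3/2})$. If $s>t^{3/4}$ and $t$ is small, then $r(y)\le-s/2\le-s^2<0$. In this case $\omega_\sigma(y)=1$ and $f_0(y)=\ell_\sigma(y)$. Since $\ell_\sigma(z)=0$, (4) follows.

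Apply Lemma 2 with $W:=[r\ne0]$, $g:=f_0+r^3$ and $\varepsilon:=|r|^3/2$, and extend the resulting $f$ by $0$ on $[r=0]$. By (4), $f(y)=\ell_\sigma(y-z)+O(t^{3/2})$ for $z$ and $y$ as above. Hence $f$ is Gâteaux differentiable on $X$ and Fréchet differentiable on each $E_\tau$, with $\nabla f(z)=\ell_{\operatorname{supp}z}$ whenever $r(z)=0$.

On $C$ the function $f_0$ is nonpositive, and it vanishes where $r\ge0$. So $f$ and $r$ have the same sign on $C$. Take a zero $\bar x$ of $r$ on $[0,e_{i_0}]$. It satisfies (1) by (3), while $f(e_{i_0})>0=f(\bar x)$. □

The differentiability in Theorem 3 cannot be raised to $C^1$, whatever the set $C$. For $C^1$ functions on closed convex subsets of a Hilbert space, the next statement is contained in [8].

**Proposition 4** *A function whose restrictions to finite dimensional subspaces are $C^1$ is not deceptive for any convex set.*

*Proof* Suppose that such a function $f$ is deceptive for $C$, and use the notation of Lemma 1. The set $Z:=L\cap[x_0,x_1]$ is nonempty and compact. By (1) and continuity, there are $u_1,\dots,u_k\in C$ with $\min_i\langle u_i-z,\nabla f(z)\rangle<0$ for all $z\in Z$.

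Apply Lemma 1 to the barycenter $x$ of the $u_i$, obtaining points $z_\alpha\in L$. The functional $\nabla f(z_\alpha)$ is maximized over $C$ at $x$, hence at each $u_i$. So $\langle u_i-z_\alpha,\nabla f(z_\alpha)\rangle=0$ for all $i$. As $\alpha\to0$, the points $z_\alpha$ have a cluster point in $Z$. It satisfies the same equalities, a contradiction. □

## 3 Construction of continuous objective functions

Hamel coordinates give no control of continuity on $X$, so a different construction is needed. In this section $X$ is a Banach space, and we treat three cases together.

(i) $X$ is separable, and *smooth* means continuous and Gâteaux differentiable.

(ii) $X^*$ is separable or $X$ is a Hilbert space, and *smooth* means $C^1$.

(iii) $X$ is reflexive, and *smooth* means $C^1$.

In each case bounded sequences in $X^*$ have $w^*$-convergent subsequences. We use two further known facts.

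First, $X$ has an equivalent norm whose dual norm is strictly convex, and even locally uniformly rotund in cases (ii) and (iii) [5, Chaps. II and VII]. We fix such a norm. In the last two cases, $w^*$-convergence together with convergence of the norms implies norm convergence.

Second, every bounded $\lambda$-Lipschitz function on $X$ is a uniform limit of smooth functions. In cases (i) and (ii) these can be taken $\kappa\lambda$-Lipschitz, with $\kappa$ depending only on the normed space. See [10] for (i), [7] and [11] for (ii), and [5, Chap. VIII] for (iii).

The next lemma is a standard gluing argument.

**Lemma 5** *Let $g:X\to\mathbb R$ be bounded and Lipschitz, and let $\varepsilon:X\to[0,1]$ be Lipschitz. There is $f:X\to\mathbb R$, smooth on $[\varepsilon>0]$, with $|f-g|\le\varepsilon$. In cases (i) and (ii), $f$ can be taken Lipschitz.*

*Proof* Choose smooth $g_k,\varepsilon_k$ within $4^{-k}$ of $g,\varepsilon$ respectively. In cases (i) and (ii), choose them with Lipschitz constants bounded in $k$. Let $\zeta:\mathbb R\to[0,1]$ be $C^1$, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$.

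The function $\zeta_k:=\zeta(4^k\varepsilon_k)$ vanishes where $\varepsilon\le4^{-k}$ and equals $1$ where $\varepsilon\ge4^{1-k}$. In particular $\zeta_0=0$. So the functions $\psi_k:=\zeta_k-\zeta_{k-1}$, $k\ge1$, form a locally finite smooth partition of unity on $[\varepsilon>0]$, and $\psi_k$ vanishes unless $4^{-k}<\varepsilon<4^{2-k}$. Put

$$f:=g+\sum_{k\ge1}\psi_k\,(g_k-g).$$

Then $|f-g|\le\varepsilon$, and $f=\sum_k\psi_kg_k$ on $[\varepsilon>0]$. In cases (i) and (ii), $\psi_k$ has Lipschitz constant $O(4^k)$, so the terms $\psi_k(g_k-g)$ have a common Lipschitz constant. At most two of them are nonzero at any point, and therefore $f$ is Lipschitz. □

The main device is a set which clings, at each point of its defining level, to every member of a given countable family of closed sets that contains the point. Define

$$\theta(0):=0,\qquad\theta(t):=\frac1{|\log t|}\ \ (0<t\le e^{-2}),\qquad\theta(t):=\frac12\ \ (t\ge e^{-2}).$$

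This function is continuous, nondecreasing and concave, hence subadditive.

**Lemma 6** *Let $F_1,F_2,\dots$ be finitely or countably many nonempty closed subsets of $X$, let $h:X\to\mathbb R$ be Lipschitz, and put*

$$r:=h-\sum_j2^{-j}\theta\big(d(\cdot,F_j)\big).$$

*If $r(z)=0$ and $z\in F_j$, then $d(u,F_j)\le\|u-z\|^5$ for all $u\in[r\ge0]$ sufficiently close to $z$.*

*Proof* Let $t:=\|u-z\|>0$ and $\Delta_i:=\theta(d(u,F_i))-\theta(d(z,F_i))$. From $r(u)\ge r(z)$ we get

$$\sum_i2^{-i}\Delta_i\le h(u)-h(z)=O(t).$$

If $z\in F_i$, then $\Delta_i\ge0$. If $z\notin F_i$, then $\Delta_i=O(t)=o(\theta(t))$, because $\theta$ is locally Lipschitz on $(0,\infty)$. Moreover, $|\Delta_i|\le\theta(t)$ for all $i$. By dominated convergence, the terms with $z\notin F_i$ have sum $o(\theta(t))$.

It follows that $\theta(d(u,F_j))=\Delta_j=o(\theta(t))$. For small $t$ this is less than $\theta(t)/5=\theta(t^5)$, and the conclusion follows. □

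Put $K:=\operatorname{cl}C$. We say that a map $p:K\to K$ is *strictly inward on $C$* if $x-p(x)\notin T(C,x)$ for every $x\in C$. This means that

$$\forall x\in C\ \ \exists x^*\in N(C,x):\quad\langle x-p(x),x^*\rangle>0.\tag{5}$$

**Proposition 7** *Assume that some continuous map $p:K\to K$ is strictly inward on $C$. Then there is a deceptive function for $C$ which is Lipschitz in cases (i) and (ii), and Fréchet differentiable on $X$ in cases (ii) and (iii).*

*Proof* Below, convergence in $X^*$ means $w^*$-convergence in case (i) and norm convergence otherwise. Replacing $p(x)$ by $x+(p(x)-x)/(1+\|p(x)-x\|)$, we assume $\|x-p(x)\|\le1$.

*Step 1: a selection of normals.* For $x\in K$ let

$$m(x):=\max\{\langle x-p(x),x^*\rangle-\|x^*\|^2\mid x^*\in N(K,x)\}.$$

The expression being maximized is strictly concave and $w^*$-upper semicontinuous. It vanishes at $0$ and is negative outside the unit ball. So it has a unique maximizer $\nu(x)$, with $\|\nu(x)\|\le1$, and $0\le m(x)\le1$.

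For $x\in C$, a small multiple of the functional in (5) shows that $m(x)>0$. Hence $\langle x-p(x),\nu(x)\rangle>0$, and

$$\nu(x)\in N^+(C,x)\qquad\forall x\in C.\tag{6}$$

Let $x_n\to x$ in $K$, and consider any subsequence along which $\nu(x_n)$ has a $w^*$-limit $x^*$. Then $x^*\in N(K,x)$, and along this subsequence

$$\limsup m(x_n)\le\langle x-p(x),x^*\rangle-\|x^*\|^2\le m(x).$$

So $m$ is upper semicontinuous. If $\liminf m(x_n)\ge m(x)$, equality holds throughout, which forces $x^*=\nu(x)$ and $\|\nu(x_n)\|\to\|\nu(x)\|$. We conclude that

$$x_n\to x,\quad\liminf m(x_n)\ge m(x)\quad\Longrightarrow\quad\nu(x_n)\to\nu(x).\tag{7}$$

*Step 2: the level set.* By (6), $C$ is not a singleton. Choose a Lipschitz function $h$ and points $x_0,x_1\in C$ with $h(x_0)<0$ and $h(x_1)>1/2$. Let $r$ be the function of Lemma 6 for this $h$ and the nonempty sets among the closed sets $\{x\in K\mid m(x)\ge q\}$, $q\in\mathbb Q\cap[0,1]$. Then $r$ is continuous, $h-1/2\le r\le h$, and $r(x_0)<0<r(x_1)$. Put

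$$U:=K\cap[r\ge0],\qquad V:=K\cap[r\le0],\qquad\Gamma:=U\cap V,\qquad\delta:=d(\cdot,U).$$

For $u\in U$ and $s>0$ choose $\xi(u,s)\in K$ such that

$$\|\xi(u,s)-u\|<s^2,\qquad m(\xi(u,s))>\sup\{m(x)\mid x\in K,\ \|x-u\|<s^2\}-s.$$

We claim that for $z\in\Gamma$, $u_n\in U$ and $0<s_n\to0$,

$$\|u_n-z\|\le2\sqrt{s_n}\ \text{ for large }n\quad\Longrightarrow\quad\nu(\xi(u_n,s_n))\to\nu(z).\tag{8}$$

Indeed, let $q\in[0,m(z)]$ be rational. By Lemma 6, for large $n$ the distance from $u_n$ to $[m\ge q]$ is at most $32s_n^{5/2}<s_n^2$. Thus $m(\xi(u_n,s_n))>q-s_n$. Since $\xi(u_n,s_n)\to z$, (7) applies.

*Step 3: a Lipschitz function adapted to $\nu$.* For $w\in X$ with $0<\delta(w)<1$ define

$$U(w):=\{u\in U\mid\|u-w\|\le\sqrt{\delta(w)}\},\qquad A(w):=\{\xi(u,\delta(w))\mid u\in U(w)\},$$

$$g_w(y):=\sup_{x\in A(w)}\langle y-x,\nu(x)\rangle\qquad(y\in X).$$

The function $g_w$ is nonpositive on $K$, finite and $1$-Lipschitz, and

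$$-\delta(w)^2\le g_w(u)\le0\qquad\forall u\in U(w).\tag{9}$$

Put $\gamma(w):=g_w(w)$ for such $w$, and $\gamma(w):=0$ for all other $w$. Since $d(w,U(w))=\delta(w)$, (9) gives $|\gamma|\le2\min\{\delta,1\}$. Let

$$f_0(y):=\inf_{w\in X}\big(\gamma(w)+10\|w-y\|\big).$$

The expression under the infimum is at least $-2\delta(y)+8\|w-y\|$, and it equals $\gamma(y)\le2\delta(y)$ at $w=y$. So the infimum may be restricted to $\|w-y\|\le\delta(y)/2$. Moreover, $f_0$ is $10$-Lipschitz and

$$|f_0|\le2\min\{\delta,1\},\qquad f_0\le0\ \text{ on }K.\tag{10}$$

*Step 4: $f_0$ has derivative $\nu(z)$ at every $z\in\Gamma$.* The derivative is meant in the sense of Gâteaux in case (i), and of Fréchet otherwise. Let $y_n:=z+t_nv_n$, where $0<t_n\to0$ and $\|v_n\|=1$. In case (i) the sequence $(v_n)$ is taken constant. As $f_0(z)=0$, we must show that

$$f_0(y_n)=t_n\langle v_n,\nu(z)\rangle+o(t_n).\tag{11}$$

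Passing to subsequences, it is enough to treat two situations.

Suppose first that $\delta(y_n)=o(t_n)$. Then $f_0(y_n)=o(t_n)$ by (10). Choose $u_n\in U$ with $\|u_n-y_n\|=o(t_n)$, and let $a_n:=\xi(u_n,t_n)$. Then $a_n-z=t_nv_n+o(t_n)$, and (8) gives $\langle v_n,\nu(a_n)-\nu(z)\rangle\to0$. By the definition of the normal cones,

$$\langle a_n-z,\nu(z)\rangle\le0\le\langle a_n-z,\nu(a_n)\rangle.$$

Dividing by $t_n$, we obtain $\langle v_n,\nu(z)\rangle\to0$. So (11) holds.

Suppose next that $\delta(y_n)\ge ct_n$ for some $c>0$. Let $(w_n)$ be any sequence with $\|w_n-y_n\|\le\delta(y_n)/2$, and put $s_n:=\delta(w_n)$. Since $\delta(y_n)\le t_n$,

$$ct_n/2\le s_n\le\|w_n-z\|\le3t_n/2.$$

For large $n$ we therefore have $z\in U(w_n)$, and every point of $U(w_n)$ lies within $2\sqrt{s_n}$ of $z$. By (9), $g_{w_n}(z)=O(t_n^2)$. Applying (8) to arbitrary choices $u_n\in U(w_n)$, we get

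$$\sup_{x\in A(w_n)}|\langle v_n,\nu(x)-\nu(z)\rangle|\to0.$$

Consequently

$$g_{w_n}(y_n)=t_n\langle v_n,\nu(z)\rangle+o(t_n).\tag{12}$$

The choice $w_n=y_n$ gives the upper estimate in (11), because $f_0(y_n)\le g_{y_n}(y_n)$. For the lower estimate, choose $w_n$ attaining the restricted infimum within $t_n^2$. As $g_{w_n}$ is $1$-Lipschitz,

$$f_0(y_n)+t_n^2\ge g_{w_n}(w_n)+10\|w_n-y_n\|\ge g_{w_n}(y_n),$$

and (12) applies again. This proves (11).

*Step 5: signs and smoothing.* Let $b_U:=\min\{d(\cdot,U)^2,1\}$, and define $b_V$ likewise. Put

$$g:=f_0+b_V-b_U,\qquad\varepsilon:=\tfrac12(b_U+b_V).$$

Both functions are bounded and Lipschitz, and $[\varepsilon=0]=\Gamma$. By (10), $g=2\varepsilon$ on $U$ and $g\le-2\varepsilon$ on $V$. The function $f$ given by Lemma 5 thus has the same sign as $r$ on $K$.

This function is smooth off $\Gamma$. For $z\in\Gamma$ we have $|f(y)-f_0(y)|\le2\|y-z\|^2$ for all $y$, so $f$ has derivative $\nu(z)$ at $z$, in the same sense as $f_0$. Take a zero $\bar x$ of $r$ on $[x_0,x_1]$. It satisfies (1) by (6), while $f(x_1)>0=f(\bar x)$. □

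Some ingredients of this proof have well-known precedents. Step 1 is an explicit selection of the kind studied by Jayne and Rogers [9]. The infimum in Step 3 is the Lipschitz envelope used by McShane [12]. Extensions from a closed subset of $\mathbb R^n$ with a prescribed, possibly discontinuous, derivative were constructed by Aversa, Laczkovich and Preiss [1]. Here the closed set must itself be built to fit the prescribed normals, and this is the role of Lemma 6.

**Remark 1** Under the hypothesis of Proposition 7, in cases (i) and (ii), every bounded Lipschitz function is a uniform limit of deceptive functions with the stated regularity.

It suffices to approximate a bounded smooth Lipschitz $g$ which is nonconstant on $C$. After adding a constant, $g$ takes both signs on $C$. For small $\eta>0$, carry out the construction with $h:=g/\eta$. It gives $|f|\le4$. Let $\pi:\mathbb R\to\mathbb R$ be nondecreasing, Lipschitz and $C^1$, with $\pi=0$ on $[-\eta,\eta]$ and $|\pi(s)-s|\le2\eta$ for all $s$. Then $\eta f+\pi\circ g$ has the sign of $r$ on $K$, equals $\eta f$ near $\Gamma$, and lies within $6\eta$ of $g$.

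## 4 The separable case

**Theorem 8** *Let $C$ be a nonempty convex subset of a separable normed space $X$. The following are equivalent:*

(a) $\operatorname{qri}C\ne\emptyset$;

(b) *for every Lipschitz Gâteaux differentiable $f:X\to\mathbb R$, each $\bar x\in C$ satisfying (1) solves $(P)$.*

*If $X^*$ is separable, one may replace "Gâteaux" by "Fréchet" in (b).*

*Proof* Theorem 3 shows that (a) implies both versions of (b). Suppose that $\operatorname{qri}C=\emptyset$. By (2) this remains true in the completion of $X$, so we may assume that $X$ is complete.

The closed convex set $K=\operatorname{cl}C$ has a point $u\in\operatorname{qri}K$ by [2, Th. 2.19]. Let $x\in C$ and $x^*\in N^+(C,x)$. If $\langle x-u,x^*\rangle=0$, then $x^*\in N^+(K,u)$, contrary to (2). So $\langle x-u,x^*\rangle>0$, and the constant map $p\equiv u$ is strictly inward on $C$. Now apply Proposition 7, in case (i) or (ii). □

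The function obtained here satisfies every assumption made on $f$ in [16, Prop. 18], with $\partial_lf(x)=\{\nabla f(x)\}$. Hence, in a separable normed space, the sufficient condition of that proposition is valid on $C$ exactly when $\operatorname{qri}C\ne\emptyset$.

The assumption on $X^*$ in the last part of Theorem 8 cannot be omitted.

**Proposition 9** *Let $C$ be the cone of nonnegative $x\in L^1(\mathbb R)$ for which $[x>0]$ has finite measure. Then $\operatorname{qri}C=\emptyset$, but no Fréchet differentiable function is deceptive for $C$.*

*Proof* The cone $C$ is convex and dense in $L^1_+(\mathbb R)$. So $N^+(C,x)$ consists of the nonzero nonpositive $y\in L^\infty(\mathbb R)$ which vanish almost everywhere on $[x>0]$. This set is never empty, and thus $\operatorname{qri}C=\emptyset$.

Let $f$ be Fréchet differentiable. We recall why the range of $\nabla f$ is norm separable. For $\eta>0$, the sets

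$$D_k:=\{x\mid|f(x+v)-f(x)-\langle v,\nabla f(x)\rangle|\le\eta\|v\|\text{ whenever }\|v\|\le2/k\}$$

cover the space. If $x,x'\in D_k$ and $\|x-x'\|\le1/k$, we can expand $f(x'+v)-f(x')$ about both points, for $\|v\|=1/k$. This gives $\|\nabla f(x)-\nabla f(x')\|\le4\eta$. Each $D_k$ is separable, so countably many balls of radius $4\eta$ cover the range.

Suppose that $f$ is deceptive, and let $(y_k)$ be dense in the set of nonzero values of $\nabla f$. Choose $B_k\subset[\,|y_k|>\|y_k\|_\infty/2\,]$ with measure in $(0,2^{-k}]$. The characteristic function of $\bigcup_kB_k$ belongs to $C$. By Lemma 1, some nonzero value $y$ of $\nabla f$ vanishes almost everywhere on every $B_k$. Then $\|y-y_k\|_\infty\ge\|y_k\|_\infty/2$ for all $k$, which contradicts the density of $(y_k)$. □

## 5 The nonseparable case

The condition $\operatorname{qri}C\ne\emptyset$ says that one point $x\in C$ satisfies $x-u\in T(C,x)$ for all $u\in K=\operatorname{cl}C$. For Fréchet differentiable functions it is enough to meet each continuous choice $u=p(x)$ at a point that may depend on $p$.

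**Theorem 10** *Let $C$ be a nonempty convex subset of a Banach space $X$, and consider the assertions:*

(a) *for every continuous $p:K\to K$ there is $x\in C$ with $x-p(x)\in T(C,x)$;*

(b) *for every Fréchet differentiable $f:X\to\mathbb R$, each $\bar x\in C$ satisfying (1) solves $(P)$.*

*Then (a) implies (b). If $X$ is reflexive, the two are equivalent. If $X$ is a Hilbert space, they remain equivalent when (b) is restricted to Lipschitz functions.*

*Proof* Both converse statements follow from Proposition 7. It remains to show that a Fréchet differentiable deceptive function $f$ yields a continuous strictly inward map. Let $L,x_0,x_1$ be as in Lemma 1.

For integers $k,n\ge1$ and $z\in K$ put

$$\Phi_{k,n}(z):=\Big\{u\in K\ \Big|\ \|u-z\|<1,\ \ f\Big(z+\frac{u-z}n\Big)<f(z)-\frac1{kn}\Big\}.$$

For fixed $u$, the condition $u\in\Phi_{k,n}(z)$ is open in $z$. So $G_{k,n}:=\{z\in K\mid\Phi_{k,n}(z)\ne\emptyset\}$ is relatively open. A partition of unity, as in Browder's selection argument [4], gives a continuous $q_{k,n}:G_{k,n}\to K$ with $q_{k,n}(z)\in\operatorname{conv}\Phi_{k,n}(z)$.

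Take a continuous $\lambda_{k,n}:K\to[0,1]$ which is positive exactly on $G_{k,n}$. Define

$$p_{k,n}(z):=z+\lambda_{k,n}(z)\big(q_{k,n}(z)-z\big)$$

on $G_{k,n}$, and $p_{k,n}(z):=z$ elsewhere. Since $\|q_{k,n}(z)-z\|<1$, this is a continuous self-map of $K$.

Let $z\in L$. By (1) there are $u\in C$ and $k$ with $\|u-z\|<1$ and $\langle u-z,\nabla f(z)\rangle<-2/k$. By Fréchet differentiability, for large $n$,

$$\big|n\big(f(z+v/n)-f(z)\big)-\langle v,\nabla f(z)\rangle\big|\le1/k\qquad\text{whenever }\|v\|\le1.$$

Then $u\in\Phi_{k,n}(z)$, and $\langle u'-z,\nabla f(z)\rangle<0$ for every $u'\in\Phi_{k,n}(z)$. Thus for each $z\in L$ there are $k,n$ with

$$\langle p_{k,n}(z)-z,\nabla f(z)\rangle<0.\tag{13}$$

Enumerate as $P_1,P_2,\dots$ the maps $x\mapsto p_{k,n}((1-\alpha)w+\alpha x)$, where $k,n\ge1$, $\alpha\in\mathbb Q\cap(0,1)$, and $w$ runs through a countable dense subset of $[x_0,x_1]$. The formula

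$$p(x):=x+\sum_{j\ge1}2^{-j}\frac{P_j(x)-x}{1+\|P_j(x)-x\|}$$

defines a continuous self-map of $K$.

Let $x\in C$. Lemma 1 gives $z=(1-\alpha)w+\alpha x\in L$ such that $x^*:=\nabla f(z)$ belongs to $N(C,x)$ and $\langle x-z,x^*\rangle=0$. We have $\langle P_j(x)-x,x^*\rangle\le0$ for all $j$. By (13) and the continuity of $p_{k,n}$, the inequality is strict for some $j$. Hence $p$ satisfies (5), and (a) fails. □

Our last example shows that, when the quasi relative interior is empty, validity of the test can depend on fine set-theoretic features of $C$. Let $K$ be the positive cone of the Hilbert space $\ell^2(\omega_1)$, with unit vectors $e_\beta$. For an uncountable set $S$ of nonzero countable ordinals, put

$$C_S:=\{x\in K\mid\operatorname{supp}x=[0,\alpha)\text{ for some }\alpha\in S\}.$$

This set is convex and dense in $K$. The cone $N(C_S,x)$ consists of the nonpositive vectors vanishing on $\operatorname{supp}x$, so $\operatorname{qri}C_S=\emptyset$. Recall that $S$ is *stationary* if it meets every closed unbounded subset of $\omega_1$.

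**Proposition 11** *Condition (1) is sufficient for optimality on $C_S$, for all Fréchet differentiable functions, if and only if $S$ is stationary.*

*Proof* We check assertion (a) of Theorem 10. Let $S$ be stationary and let $p:K\to K$ be continuous. Denote by $X_\alpha$ the subspace of vectors supported in $[0,\alpha)$.

The ordinals $\alpha$ with $p(K\cap X_\alpha)\subset X_\alpha$ form a closed unbounded set. Indeed, each $p(K\cap X_\alpha)$ is separable and so lies in some $X_\beta$, while $\bigcup_n(K\cap X_{\alpha_n})$ is dense in $K\cap X_\alpha$ whenever $\alpha_n\uparrow\alpha$. Take such an ordinal $\alpha$ in $S$, and take $x\in K$ with support $[0,\alpha)$. Then $x-p(x)\in X_\alpha\subset T(C_S,x)$.

If $S$ is not stationary, choose a closed unbounded set $D$ which contains $0$ and misses $S$. Let $\beta^+$ denote the least element of $D$ greater than $\beta$. The map

$$p(x):=x+\sum_{\beta<\omega_1}x(\beta)^2e_{\beta^+}$$

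sends $K$ into $K$. It is continuous, because $\sum_\beta|x(\beta)^2-y(\beta)^2|\le\|x-y\|\,\|x+y\|$.

Let $x\in C_S$ have support $[0,\alpha)$. The ordinal $\beta:=\sup(D\cap[0,\alpha))$ belongs to $D$, so $\beta<\alpha\le\beta^+$. Then $x^*:=-e_{\beta^+}\in N(C_S,x)$ and $\langle x-p(x),x^*\rangle\ge x(\beta)^2>0$. Thus $p$ is strictly inward on $C_S$. □

The first half of this proof also applies to the closed cone $K$ itself, whose quasi relative interior is empty. On this cone the test is therefore valid for all Fréchet differentiable functions, although by Theorem 3 it fails for a Gâteaux differentiable one. For the intermediate class of continuous Gâteaux differentiable functions, we have not obtained a characterization of the admissible convex sets in nonseparable spaces.
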